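# Approximation of the Minimum Time Function via Polytopes Between Reachable Sets of Linear Control Systems: Error Estimates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum time function of a linear control system in $\mathbb R^n$ can be approximated by linear interpolation between polytopes that replace its reachable sets. If the function is Hölder continuous with exponent $1/k$, the error estimates of Baier and Le call for about $\varepsilon^{-k(n-1)}$ supporting points per polytope to obtain the uniform accuracy $\varepsilon$. We measure the error of the polytopes by a time lag instead of the Hausdorff distance and choose the supporting points accordingly. If the reachable sets expand with orders $w_1\le\dots\le w_n=k$ in $n$ independent directions, then $O(\varepsilon^{-(w_1+\dots+w_{n-1})/2}\log(1/\varepsilon))$ points suffice. On equidistant time grids of step $\varepsilon/2$, this exponent is best possible for that class of problems. For controllable time-invariant systems with one input in $[-1,1]$, the origin as target, and either a real spectrum or a short horizon, we determine the necessary number of points up to constants. It is $\varepsilon^{-\lfloor n^2/4\rfloor/2}$, multiplied by $\log(1/\varepsilon)$ if $n$ is odd, and it is attained by an explicit family of bang-bang trajectories.

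## 1. Introduction

The reachable sets of a linear control system with a convex target are convex. When they expand in time, they are also the sublevel sets of the minimum time function $T$. Their numerical treatment is well developed and includes methods based on support functions [LG] and set-valued Runge–Kutta methods [V]. The function $T$ itself is mostly computed from a Hamilton–Jacobi–Bellman equation, see [BF, CL, AL], or for one initial state at a time, see [BM].

Baier and Le [BL1, BL2] connected the two subjects. They replace the reachable sets at the times $t_i=i\Delta t\le t_f$ by convex hulls of supporting points, assign the value $t_i$ to these points and interpolate linearly. Their main result ([BL1, Theorem 3.7], [BL2, Theorem 3.3]) is

$$\|T-T_{h\Delta}\|_{\infty}\le\omega(\Delta_\Gamma)+\omega(Ch^p).\tag{1.1}$$

Here $\omega$ is a modulus of continuity of $T$, $\Delta_\Gamma$ is the largest diameter of a simplex, and $Ch^p$ bounds the Hausdorff error of the polytopes. A second estimate [BL1, Proposition 3.10] gives the error $2\Delta t$ if the Hausdorff error is small compared with the narrowest gap between consecutive reachable sets. For the Hölder exponent $1/k$, both estimates need a Hausdorff error of order $\varepsilon^k$ to guarantee the accuracy $\varepsilon$. The uniform nets of directions used there then have about $\varepsilon^{-k(n-1)}$ elements.

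Convex geometry removes a part of this cost. The constructions of Dudley [D] and of Bronshtein and Ivanov [BI] reach the same Hausdorff error with $O(\varepsilon^{-k(n-1)/2})$ facets and vertices, respectively, which is optimal for general convex bodies. Refinements for thin bodies are due to Bonnet [Bo] and to Arya and Mount [AM]. The latter treat approximation as the task of placing a polytope between two nested convex bodies.

We take the same view, with two reachable sets at nearby times as the nested bodies. The gap between them is typically narrow only in a few directions, which the Hausdorff distance cannot detect. We first bound the error of the interpolant by the time lag of the polytopes; this bound contains (1.1). We then construct polytopes with a small lag and few vertices.

Suppose that the reachable sets expand with orders $w_1\le\dots\le w_n=k$ (Definition 2.2). Hölder continuity gives this with all $w_j=k$, and Kalman's rank condition usually gives smaller orders. With at most $K$ time steps and $N$ vertices per polytope, we obtain the error

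$$O\Big(\frac1K+\Big(\frac{\log N}{N}\Big)^{2/(w_1+\dots+w_{n-1})}\Big).\tag{1.2}$$

On equidistant grids, time-variant examples show that the corresponding exponent $\frac12(w_1+\dots+w_{n-1})$ in the vertex count cannot be lowered. For comparison, rescaling the coordinates in the facet bound of [AM] leads to $\frac{n-1}{2n}(w_1+\dots+w_n)$, which is larger unless all orders coincide.

More can be said for a controllable system $\dot y=Ay+bu$, $|u|\le1$, with the origin as target. Assume that $t_f|\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$ of $A$; for a real spectrum this allows every horizon. Then the smallest error over all time grids, polytopes and triangulations has the exact order

$$\frac1K+\Big(\frac{(\log N)^{\iota}}{N}\Big)^{2/\lfloor n^2/4\rfloor},\qquad \iota=\begin{cases}0,&n\text{ even},\\1,&n\text{ odd}.\end{cases}\tag{1.3}$$

For these single-input systems $k=n$. The table lists the exponent of $1/\varepsilon$ in the number of vertices per polytope, ignoring logarithms.

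| | general $n$ | $n=2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| estimates of [BL1, BL2] | $n(n-1)$ | 2 | 6 | 12 | 20 |
| the same with the polytopes of [BI] | $n(n-1)/2$ | 1 | 3 | 6 | 10 |
| (1.2), any horizon | $n(n-1)/4$ | 1/2 | 3/2 | 3 | 5 |
| (1.3), exact under the spectral condition | $\lfloor n^2/4\rfloor/2$ | 1/2 | 1 | 2 | 3 |

For a Lipschitz continuous $T$, (1.2) corresponds to the exponent $(n-1)/2$. In the last row there is thus no order reduction for $n=2$ and only a logarithmic one for $n=3$, whereas a loss is unavoidable for $n\ge4$. The new rates rely on our choice of supporting points and are not claimed for uniform nets of directions.

The article is organized as follows. Section 2 contains the assumptions and the required properties of reachable sets. In Section 3 we give two discretizations of reachable sets, formulate the algorithm and estimate the error of the minimum time function. We then prove the lower bounds, show that the spectral condition in (1.3) cannot be omitted, and reconstruct almost optimal controls.

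## 2. Preliminaries

Let $n\ge2$. We write $\mathbb B$ for the closed Euclidean unit ball, $e_1,\dots,e_n$ for the unit vectors and $\delta^*(l,D)=\max_{x\in D}\langle l,x\rangle$ for the support function. A maximizer is called a supporting point. Inclusions of nonempty convex compact sets are equivalent to inequalities between their support functions. In particular, the *cancellation law* holds: $D_1+E\subset D_2+E$ implies $D_1\subset D_2$.

Consider the system

$$\dot y(t)=A(t)y(t)+B(t)u(t),\qquad u(t)\in U,\qquad y(0)=x,\tag{2.1}$$

a target $\mathcal S$ and a horizon $t_f>0$. Let $\mathcal R(t)$ be the set of all $x$ for which some measurable control gives $y(t)\in\mathcal S$, and let $T(x)=\inf\{t\ge0:x\in\mathcal R(t)\}$. Positive constants $c,C$ may change from line to line. They depend on the problem, including $n$ and $t_f$, but not on discretization parameters.

**Assumptions 2.1.**

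(i) $A(\cdot)$ and $B(\cdot)$ are locally integrable. The sets $U\subset\mathbb R^m$ and $\mathcal S\subset\mathbb R^n$ are nonempty, convex and compact.

(ii) There is $t_*>t_f$ such that $\mathcal R(s)\subset\operatorname{int}\mathcal R(t)$ for $0\le s<t\le t_*$.

These are the hypotheses of [BL1], except for the margin $t_*-t_f$, which allows computed points to lie slightly outside $\mathcal R(t_f)$. They imply that $\mathcal R(t)$ is convex, compact and equal to $\{T\le t\}$ for $0\le t\le t_*$, see [BL1, Section 2].

**Definition 2.2.** The problem has *expansion orders* $1\le w_1\le\dots\le w_n=k$ if there is a constant $L$ with the following property. For $0<\varepsilon\le1$ and $0\le t\le t_*-\varepsilon$ there is an invertible matrix $G$ with $\|G^{-1}\|\le L$ and

$$\mathcal R(t)+GE_\varepsilon\subset\mathcal R(t+\varepsilon),\qquad E_\varepsilon=\operatorname{co}\{\pm\varepsilon^{w_j}e_j:1\le j\le n\}.\tag{2.2}$$

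In this case we put $\gamma(w)=\frac12(w_1+\dots+w_{n-1})$.

With $c_0=1/(L\sqrt n)$, inclusion (2.2) implies

$$\mathcal R(t)+c_0\varepsilon^k\mathbb B\subset\mathcal R(t+\varepsilon).\tag{2.3}$$

Conversely, if $T$ is Hölder continuous with exponent $1/k$ on a neighborhood of $\mathcal R(t_*)$, then an inclusion of the form (2.3) holds, so the problem has the expansion orders $(k,\dots,k)$. Smaller orders follow from the well-known small-time scaling of controllable systems, cf. [S].

**Proposition 2.3.** *Let $A,B$ be constant and satisfy Kalman's rank condition, let $U,\mathcal S$ be as in Assumptions 2.1(i), and let $0\in\operatorname{int}U$. Suppose that, for some $\theta\in(0,1]$, every initial state in $\mathcal S$ can be kept in $\mathcal S$ by a control with values in $(1-\theta)U$. (This holds for $\mathcal S=\{0\}$.) Then Assumptions 2.1 hold for every $t_*>t_f$, and the problem has the expansion orders*

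$$w_j=\min\{\nu:\operatorname{rank}(B,AB,\dots,A^{\nu-1}B)\ge j\}.$$

*Proof.* Put $\mathcal R_0(t)=-\int_0^te^{-As}BU\,ds$. Then $\mathcal R(t)=e^{-At}\mathcal S+\mathcal R_0(t)$ and $\mathcal R(t+\varepsilon)=\mathcal R_0(t)+e^{-At}\mathcal R(\varepsilon)$. By assumption $\mathcal S\subset e^{-A\varepsilon}\mathcal S+(1-\theta)\mathcal R_0(\varepsilon)$. Hence $\mathcal S+\theta\mathcal R_0(\varepsilon)\subset\mathcal R(\varepsilon)$ and

$$\mathcal R(t)+\theta e^{-At}\mathcal R_0(\varepsilon)\subset\mathcal R(t+\varepsilon).$$

Choose an orthogonal matrix $F$ whose $j$-th column $f_j$ lies in the range of $(B,\dots,A^{w_j-1}B)$. For $\varepsilon\le1$ this gives

$$\sigma(l):=\sum_{\nu=1}^k\varepsilon^\nu\|(A^{\nu-1}B)^\top l\|\ge c\max_j\varepsilon^{w_j}|\langle l,f_j\rangle|=c\,\delta^*(l,FE_\varepsilon),$$

and in particular $\sigma(l)\ge c\varepsilon^k\|l\|$. Taylor's formula and the equivalence of norms on the polynomials of degree less than $k$ yield

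$$\delta^*(l,\mathcal R_0(\varepsilon))\ge c\int_0^\varepsilon\|(e^{-As}B)^\top l\|\,ds\ge c\,\sigma(l)-C\varepsilon^{k+1}\|l\|.$$

For small $\varepsilon$ the last term is absorbed, so that $cFE_\varepsilon\subset\mathcal R_0(\varepsilon)$. Since $\mathcal R_0$ is increasing, this holds for all $\varepsilon\le1$ with a smaller $c$. We obtain (2.2) with $G=c\theta e^{-At}F$, and (2.2) implies strict expansion. ∎

We call (2.1) a *single-input problem* if $A$ and $B=b\in\mathbb R^n$ are constant and satisfy Kalman's condition, $U=[-1,1]$ and $\mathcal S=\{0\}$. Such a problem has the expansion orders $w_j=j$. Let $\beta_A$ be the largest modulus of the imaginary part of an eigenvalue of $A$. The set $\mathcal R(t)$ consists of the end points

$$y(t;v)=-\int_0^te^{-A(t-r)}b\,v(r)\,dr,\qquad|v|\le1,$$

of the time-reversed system.

Let $\mathcal F$ be the $n$-dimensional space of the functions $\varphi_\zeta(r)=\langle\zeta,e^{Ar}b\rangle$, $\zeta\in\mathbb R^n$. For fixed $t$, the formula $\varphi(r)=-\langle l,e^{-A(t-r)}b\rangle$ defines a bijection $l\mapsto\varphi$ from $\mathbb R^n$ onto $\mathcal F$, and

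$$\langle l,y(t;v)\rangle=\int_0^t\varphi v\,dr,\qquad\delta^*(l,\mathcal R(t-s))=\int_s^t|\varphi|\,dr\quad(0\le s\le t).\tag{2.4}$$

Let $\mathcal V$ be a finite set of controls and $0<\varepsilon\le t$. By (2.4), the inclusion $\mathcal R(t-\varepsilon)\subset\operatorname{co}\{y(t;v):v\in\mathcal V\}$ holds if and only if for every $\varphi\in\mathcal F$ there is $v\in\mathcal V$ with

$$\int_0^t(|\varphi|-\varphi v)\,dr\le\int_0^\varepsilon|\varphi|\,dr.\tag{2.5}$$

If (2.5) holds, we say that $v$ *serves* $\varphi$. The next lemma reduces the study of (2.5) to polynomials. The bound on the number of zeros in its proof is classical, see [Co].

**Lemma 2.4.** *Consider a single-input problem and $\bar t>0$ with $\bar t\beta_A<\pi$. There is $\kappa\ge1$ such that every $\varphi\in\mathcal F$ can be written on $[0,\bar t]$ as $\varphi=g\psi$, where $1\le g\le\kappa$ and $\psi$ is a real polynomial of degree at most $n-1$.*

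*Proof.* Every $\varphi\in\mathcal F$ solves $\chi(\partial)\varphi=0$, where $\chi$ is the characteristic polynomial of $A$ and $\partial=d/dr$. For a pair of eigenvalues $\alpha\pm i\beta$, the function $f(r)=e^{\alpha r}\cos(\beta(r-\bar t/2))$ is positive on $[0,\bar t]$, and

$$(\partial-\alpha)^2+\beta^2=(\partial-2\alpha+f'/f)(\partial-f'/f).$$

Thus $\chi(\partial)$ is a product of $n$ real first-order operators, each of the form $\varphi\mapsto e^{\Theta}(e^{-\Theta}\varphi)'$ with a smooth $\Theta$. By Rolle's theorem and induction on the number of factors, a nonzero $\varphi\in\mathcal F$ has at most $n-1$ zeros in $[0,\bar t]$, counted with multiplicity.

Fix a unit vector $\zeta_0$. The function $\varphi_{\zeta_0}$ is entire. Choose an open rectangle $O\subset\mathbb C$ that contains $[0,\bar t]$, is symmetric about the real axis, and whose closure contains no zeros of $\varphi_{\zeta_0}$ outside $[0,\bar t]$. For real $\zeta$ near $\zeta_0$, Rouché's theorem shows that $\varphi_\zeta$ has at most $n-1$ zeros in $O$. These zeros stay away from $\partial O$, and $|\varphi_\zeta|$ lies between two positive constants on $\partial O$.

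The monic polynomial $\psi_\zeta$ with these zeros is real, and $\varphi_\zeta/\psi_\zeta$ is holomorphic and has no zeros on $\overline O$. By the maximum principle, applied to this quotient and its reciprocal, its modulus lies between two positive constants on $O$, uniformly for $\zeta$ near $\zeta_0$. On $[0,\bar t]$ it is real and has a fixed sign. Multiplying $\psi_\zeta$ by a constant gives the claim near $\zeta_0$. Compactness of the unit sphere and homogeneity finish the proof. ∎

## 3. Approximation of the minimum time function

### 3.1. Discretization of reachable sets by weighted nets

Our first aim is a polytope with few vertices between $\mathcal R(t-\varepsilon)$ and $\mathcal R(t)$. As in [D, BI], we parametrize the boundary by the sum of a point and a normal vector. Here the two summands carry weights, which vary with the normal direction.

**Lemma 3.1.** *Let $D\subset[-1,1]^n$ be nonempty, convex and compact, and let $1\le\alpha_1\le\dots\le\alpha_n$. There is a set $Y$ of supporting points of $D$ such that $D\subset\operatorname{co}Y+\operatorname{co}\{\pm e_j/\alpha_j:1\le j\le n\}$ and*

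$$\#Y\le C_n(\alpha_1\cdots\alpha_{n-1})^{1/2}\big(1+\log(\alpha_n/\alpha_{n-1})\big),$$

*where $C_n$ depends only on $n$.*

*Proof.* Let $\Lambda\in[1,\alpha_n]$ be a power of two and put $\beta_j=\min\{\Lambda,\alpha_j\}$. Take an index $i$ with $\alpha_i\ge\Lambda$, a sign $\sigma$, and numbers $z_j\in n^{-1/2}\mathbb Z$ with $|z_j|\le3\sqrt{\beta_j}$ for $j\ne i$. For each such choice, include in $Y$ one maximizer $\tilde y$ over $D$ of the concave function

$$y\mapsto\sigma\Lambda y_i-\tfrac12\sum_{j\ne i}\big(z_j-\sqrt{\beta_j}\,y_j\big)^2.\tag{3.1}$$

The gradient $\tilde l$ of (3.1) at $\tilde y$ is an outer normal to $D$ at $\tilde y$, and

$$\tilde l_i=\sigma\Lambda,\qquad \tilde l_j/\sqrt{\beta_j}+\sqrt{\beta_j}\,\tilde y_j=z_j\quad(j\ne i).$$

Since $\beta_i=\Lambda=\beta_n$, each $\Lambda$ contributes at most

$$C_n\prod_{j<n}\sqrt{\beta_j}\le C_n\big(\alpha_1\cdots\alpha_{n-2}\min\{\Lambda,\alpha_{n-1}\}\big)^{1/2}$$

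points. Summation over $\Lambda$ gives the bound on $\#Y$.

Now let $l\ne0$. Normalize $l$ to have maximum norm one, and then multiply it by the power of two $\Lambda\ge1$ for which $\frac12<\max_j|l_j|/\alpha_j\le1$. Choose $i$ and $\sigma$ with $l_i=\sigma\Lambda$. Then $\Lambda\le\alpha_i$, and $|l_j|\le\beta_j$ for all $j$.

Let $y$ be a supporting point in the direction $l$. For $j\ne i$, the number $l_j/\sqrt{\beta_j}+\sqrt{\beta_j}\,y_j$ has modulus at most $2\sqrt{\beta_j}$, so it is within $n^{-1/2}$ of an admissible $z_j$. Let $\tilde y\in Y$ belong to these $z_j$. From $\langle\tilde l,y-\tilde y\rangle\le0$ and $st\le\frac14(s+t)^2$ we get

$$\langle l,y-\tilde y\rangle\le\langle l-\tilde l,y-\tilde y\rangle=\sum_{j\ne i}\frac{l_j-\tilde l_j}{\sqrt{\beta_j}}\cdot\sqrt{\beta_j}\,(y_j-\tilde y_j)\le\frac14<\max_j\frac{|l_j|}{\alpha_j}.$$

This is the asserted inclusion, written in terms of support functions. ∎

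**Proposition 3.2.** *Let Assumptions 2.1 hold and let the problem have expansion orders $w$. For $0<\varepsilon\le1$ and $\varepsilon\le t\le t_f$ there is a set $Y$ of supporting points of $\mathcal R(t)$ with*

$$\mathcal R(t-\varepsilon)\subset\operatorname{co}Y\subset\mathcal R(t),\qquad\#Y\le C\varepsilon^{-\gamma(w)}\big(1+(w_n-w_{n-1})\log(1/\varepsilon)\big).$$

*Proof.* Take $G$ from (2.2) at time $t-\varepsilon$, and fix $M\ge1$ with $\mathcal R(t_f)\subset(M/L)\mathbb B$. Apply Lemma 3.1 to $D=(MG)^{-1}\mathcal R(t)$ with $\alpha_j=M\varepsilon^{-w_j}$, and map the resulting points back by $MG$. Then

$$\mathcal R(t-\varepsilon)+GE_\varepsilon\subset\mathcal R(t)\subset\operatorname{co}Y+GE_\varepsilon,$$

and the cancellation law applies. ∎

### 3.2. Discretization of reachable sets by graded switching times

In this subsection we consider a single-input problem with $t_f\beta_A<\pi$. It is classical that the boundary of $\mathcal R(t)$ is then parametrized by bang-bang controls with at most $n-1$ switchings, see [KN] and, for integrators, [HH]. It remains to distribute the switching times. Put

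$$d=n-1,\qquad\gamma_n=\tfrac12\lfloor n^2/4\rfloor,\qquad\mathcal N(\varepsilon)=\varepsilon^{-\gamma_n}\big(\log(2+1/\varepsilon)\big)^{\iota},$$

with $\iota$ as in (1.3). For an integer $J\ge0$, let $\mathcal A_J$ be the set of integer vectors $a$ with $0=a_0\le a_1\le\dots\le a_d\le J$. Define

$$\mu_i(a)=\prod_{j=0}^{i-1}2^{a_i-a_j},\qquad Z(J)=\sum_{a\in\mathcal A_J}\prod_{i=1}^d\mu_i(a).$$

**Lemma 3.3.** *We have $4^{\gamma_nJ}(J+1)^\iota\le Z(J)\le2^n\,4^{\gamma_nJ}(J+1)^\iota$.*

*Proof.* Put $g_\nu=a_\nu-a_{\nu-1}$ for $1\le\nu\le d$, and $g_0=J-a_d$. In the sum $\sum_{0\le j<i\le d}(a_i-a_j)$, the gap $g_\nu$ occurs $\nu(n-\nu)$ times. Therefore

$$Z(J)=4^{\gamma_nJ}\sum_{g_0+\dots+g_d=J}\ \prod_{\nu=0}^d2^{-(2\gamma_n-\nu(n-\nu))g_\nu},$$

where the $g_\nu$ run over nonnegative integers. The integer $2\gamma_n-\nu(n-\nu)$ vanishes for the $1+\iota$ indices $\nu\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ and is at least one otherwise. The vectors $g$ supported on these indices contribute $(J+1)^\iota$ to the sum. For the upper bound, each choice of the other gaps has at most $(J+1)^\iota$ completions, and summing over each of these gaps gives a factor of at most two. ∎

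Let $\rho>0$ and $J=\lfloor\log_4(1+t_f/\rho)\rfloor$. For $a\in\mathcal A_J$, put $\rho_i=4^{a_i}\rho$ and $\delta_i=\rho_i/\mu_i(a)$. Note that

$$\mu_i(a)^2=\prod_{j=0}^{i-1}\frac{\rho_i}{\rho_j},\qquad\rho_0=\rho.\tag{3.2}$$

Let $\mathcal V_\rho$ consist of all controls

$$v(r)=\pm\prod_{i=1}^d\operatorname{sign}(r-s_i),\qquad s_i\in\delta_i\mathbb Z\cap[0,4\rho_i),\quad a\in\mathcal A_J.$$

The mesh for each switching time thus depends on the magnitudes of the preceding ones. The family $\mathcal V_\rho$ is determined by $n$, $t_f$ and $\rho$ alone.

**Proposition 3.4.** *Consider a single-input problem with $t_f\beta_A<\pi$, and take $\kappa$ from Lemma 2.4 with $\bar t=t_f$. Let $0<\varepsilon\le t_f$ and $\rho=\varepsilon/(4\kappa d(36d)^d)$. Then $\#\mathcal V_\rho\le C\mathcal N(\varepsilon)$ and*

$$\mathcal R(t-\varepsilon)\subset\operatorname{co}\{y(t;v):v\in\mathcal V_\rho\}\subset\mathcal R(t)\qquad\text{for all }t\in[\varepsilon,t_f].$$

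*Proof.* We have $\#\mathcal V_\rho\le2\cdot4^dZ(J)$, so the first claim follows from Lemma 3.3. The integrand on the left of (2.5) is nonnegative. It is therefore enough to serve every nonzero $\varphi\in\mathcal F$ for $t=t_f$.

Write $\varphi=g\psi$ as in Lemma 2.4 and $\psi(r)=\psi_0\prod_z(r-z)$, where $z$ runs over the complex zeros with multiplicity. Put

$$W=|\psi_0|\prod_z(|z|+\rho).$$

*Step 1: the right side of (2.5).* The points of $[0,\varepsilon]$ at distance at least $\varepsilon/(4d)$ from all zeros form a set of measure at least $\varepsilon/2$. At these points $|z|+\rho\le|r-z|+2\varepsilon\le9d\,|r-z|$. Hence

$$\int_0^\varepsilon|\varphi|\,dr\ge\tfrac12(9d)^{-d}\,W\varepsilon.\tag{3.3}$$

*Step 2: choice of the control.* Let $r_{\nu+1}\le\dots\le r_d$ be the zeros of $\psi$ in $(0,t_f)$, with multiplicity, and put $r_1=\dots=r_\nu=0$. Then $\psi$ has at most $\nu$ further zeros, and $\operatorname{sign}\varphi(r)=\pm\prod_i\operatorname{sign}(r-r_i)$ on $(0,t_f)$.

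Define $a\in\mathcal A_J$ by $\rho_i\le r_i+\rho<4\rho_i$. Let $s_i$ be the largest multiple of $\delta_i$ not exceeding $r_i$. For $i\le\nu$ we have $\rho_i=\rho$ and $s_i=0$. With the appropriate sign, the resulting $v\in\mathcal V_\rho$ agrees with $\operatorname{sign}\varphi$ on $(0,t_f)$ outside $\bigcup_{i>\nu}[s_i,r_i]$.

*Step 3: the left side of (2.5).* Let $i>\nu$ and $r\in[s_i,r_i]$. The quotient $|r-z|/(|z|+\rho)$ is at most

- $\delta_i/\rho_i$ for $z=r_i$;
- $1$ for $z=r_j$ with $j>i$;
- $4\rho_i/\rho_j$ for $z=r_j$ with $\nu<j<i$;
- $\max\{1,r/\rho\}\le4\rho_i/\rho$ for each of the further zeros.

There are at most $\nu$ further zeros, and $\rho_1=\dots=\rho_\nu=\rho$. Multiplying the bounds and using (3.2), we get

$$|\psi(r)|\le4^dW\,\frac{\delta_i}{\rho_i}\prod_{j=1}^{i-1}\frac{\rho_i}{\rho_j}=\frac{4^dW\rho}{\delta_i}.$$

Since $r_i-s_i\le\delta_i$, it follows that

$$\int_0^{t_f}(|\varphi|-\varphi v)\,dr\le2\kappa d\,4^dW\rho=\tfrac12(9d)^{-d}\,W\varepsilon.$$

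Together with (3.3), this proves (2.5). ∎

### 3.3. Implementation and error estimate of the minimum time function

The following definition contains the properties of the interpolation that we need for both the upper and the lower bounds.

**Definition 3.5.** A *level approximation* consists of times $0=t_0<\dots<t_K=t_f$, nonempty polytopes with $P_0\subset\mathcal S$ and $P_{i-1}\subset\operatorname{int}P_i$, and a function $T_\Delta$ on $\Omega=P_K$. We require that $T_\Delta=0$ on $P_0$ and that for every $x\in P_i\setminus P_{i-1}$ there is $\lambda\in[0,1]$ with

$$x\in(1-\lambda)P_{i-1}+\lambda P_i,\qquad T_\Delta(x)=(1-\lambda)t_{i-1}+\lambda t_i.\tag{3.4}$$

Its *error* is $\|T-T_\Delta\|_{\infty,\Omega}$, and its *lag* is $\tau=\max_{i\ge1}\sup_{x\in\partial P_i}|T(x)-t_i|$.

On $\partial P_i$ only $\lambda=1$ is possible, so the lag never exceeds the error. The interpolants of [BL1] are affine on simplices with vertices on $\partial P_{i-1}\cup\partial P_i$, and hence satisfy (3.4).

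Such an interpolant exists for any strictly nested polytopes: take the smallest admissible $\lambda$ in (3.4). The graph of this function $\lambda$ over $P_i$ is the lower boundary of the polytope $\operatorname{co}\big((P_{i-1}\times\{0\})\cup(P_i\times\{1\})\big)$, whose faces can be triangulated without new vertices. This is the lifting device of [GP].

**Proposition 3.6.** *Let Assumptions 2.1 hold, and consider a level approximation with lag $\tau\le t_*-t_f$. Then for all $i$,*

$$P_i\subset\mathcal R(t_i+\tau),\qquad\text{and}\qquad\mathcal R(s)\subset P_i\ \text{ if }\ 0\le s<t_i-\tau.\tag{3.5}$$

*The error is at most $\tau+\max_i(t_i-t_{i-1})$. If $T_\Delta$ interpolates on simplices as above with diameters at most $\Delta_\Gamma$, and $\omega$ is a nondecreasing modulus of continuity of $T$ on $\Omega$, the error is also at most $\tau+\omega(\Delta_\Gamma)$.*

*Proof.* For $i=0$, (3.5) is clear. For $i\ge1$, the convex set $\mathcal R(t_i+\tau)$ contains $\partial P_i$ and hence $P_i$. For $s<t_i-\tau$, the connected set $\mathcal R(s)$ contains $P_0$ and does not meet $\partial P_i$. This proves (3.5).

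For $x\in P_i\setminus P_{i-1}$ we conclude that $t_{i-1}-\tau\le T(x)\le t_i+\tau$, while $t_{i-1}\le T_\Delta(x)\le t_i$. On $P_0$ both functions vanish. Finally, each vertex $x_\nu$ of a simplex containing $x$ satisfies $|T(x)-T_\Delta(x_\nu)|\le\omega(\Delta_\Gamma)+\tau$, and $T_\Delta(x)$ is a convex combination of the values $T_\Delta(x_\nu)$. ∎

This argument refines those of [BL1, Theorem 3.7 and Proposition 3.10]. The first case in the proof of that theorem shows $\tau\le\omega(Ch^p)$, so (1.1) is recovered. Propositions 3.2 and 3.4 bound the lag directly, without a Hausdorff error of order $\tau^k$.

**Algorithm 3.7.**

*step 1:* Choose $K$ and set $\Delta t=t_f/K$, $t_i=i\Delta t$, $\varepsilon=\Delta t/2$. Let $P_0$ consist of one point of $\mathcal S$.

*step 2:* For $i=1,\dots,K$, define $Y_i$ in one of two ways.

- (A) $Y_i$ is the set of Proposition 3.2 for $t=t_i$.
- (B) $Y_i=\{y(t_i;v):v\in\mathcal V_\rho\}$, with $\rho$ as in Proposition 3.4.

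*step 3:* Compute each point of $Y_i$ with an error of at most $\eta$. Let $P_i$ be the convex hull of the computed points.

*step 4:* Define $T_\Delta$ by (3.4) with the smallest admissible $\lambda$.

**Theorem 3.8.** *Let Assumptions 2.1 hold and let the problem have expansion orders $w_1\le\dots\le w_n=k$. For variant (B), assume in addition that it is a single-input problem with $t_f\beta_A<\pi$. Let $K\ge2$, $\Delta t\le\min\{1,t_*-t_f\}$ and $\eta\le c_0(\Delta t/5)^k$. Then Algorithm 3.7 produces a level approximation with $\mathcal R(t_f-\Delta t)\subset\Omega$ and*

$$\|T-T_\Delta\|_{\infty,\Omega}\le2\Delta t.$$

*The number of vertices of each polytope is at most*

$$CK^{\gamma(w)}\log K\quad\text{in variant (A)},\qquad CK^{\gamma_n}(\log K)^\iota\quad\text{in variant (B)}.$$

*In variant (A) the logarithm can be omitted if $w_{n-1}=w_n$.*

*Proof.* Propositions 3.2 and 3.4 give the vertex bounds and the inclusions $\mathcal R(t_i-\frac12\Delta t)\subset\operatorname{co}Y_i\subset\mathcal R(t_i)$. By (2.3), adding $\eta\mathbb B$ to a reachable set costs at most the time $\Delta t/5$. Thus

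$$\mathcal R(t_i-\tfrac7{10}\Delta t)+\eta\mathbb B\subset\operatorname{co}Y_i\subset P_i+\eta\mathbb B,\qquad P_i\subset\mathcal R(t_i)+\eta\mathbb B\subset\mathcal R(t_i+\tfrac15\Delta t).$$

The cancellation law gives $\mathcal R(t_i-\frac7{10}\Delta t)\subset P_i$. By strict expansion,

$$P_{i-1}\subset\mathcal R(t_i-\tfrac45\Delta t)\subset\operatorname{int}P_i,$$

and every $x$ with $T(x)<t_i-\frac7{10}\Delta t$ lies in $\operatorname{int}P_i$. We therefore have a level approximation with lag at most $\frac7{10}\Delta t$, and Proposition 3.6 applies. ∎

Let $\mathcal E(K,N)$ be the infimum of the errors of all level approximations with at most $K$ time steps and at most $N$ vertices per polytope. For large $K$ and $N$, variant (A) with $\min\{K,\lfloor c(N/\log N)^{1/\gamma(w)}\rfloor\}$ steps shows that $\mathcal E(K,N)$ is bounded by (1.2).

**Remark 3.9.** In variant (A), each point is obtained from a convex linear-quadratic control problem with the terminal objective (3.1). Variant (B) needs no optimization to find the points, and the same trajectories are used on all levels. Each control has at most $n-1$ jumps. A Runge–Kutta method of order $p$ and step size $h$, restarted at the jumps, therefore gives $\eta\le Ch^p$ uniformly in $v$. With $p=n+1$, the choice $h=\Delta t$ is admissible for large $K$. The total number of integration steps is then $O(K^{1+\gamma_n}(\log K)^\iota)$. This does not include the cost of a triangulation.

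### 3.4. Optimality of the error estimates

We first show that the exponent in variant (A) cannot be improved under the hypotheses of Theorem 3.8.

**Proposition 3.10.** *Let $1\le w_1\le\dots\le w_n=k$ and $\gamma'<\gamma(w)$. There is a problem, in general time-variant, that satisfies Assumptions 2.1, has the expansion orders $w$, and has the following property. For large $K$, every level approximation with $t_i=i\Delta t$ and error at most $2\Delta t$ contains a polytope with more than $K^{\gamma'}$ vertices.*

*Proof.* For $q\ge2$, take $A=0$, $B(t)=\operatorname{diag}(w_jt^{w_j-1})$, $U=[-1,1]^n$ and

$$\mathcal S=\Big\{y\in[0,1]^{n-1}\times[-n,0]:\ y_n\le-\frac1q\sum_{j<n}y_j^q\Big\}.$$

Then $\mathcal R(t)=\mathcal S+Q(t)$ with $Q(t)=\prod_j[-t^{w_j},t^{w_j}]$, and (2.2) holds with the identity matrix as $G$. Put $\varepsilon=5\Delta t$ and let $K$ be large. By (3.5), $\mathcal S\subset P_3\subset\mathcal S+Q(\varepsilon)$. For each vertex of $P_3$, fix a decomposition $y+\tilde y$ with $y\in\mathcal S$ and $\tilde y\in Q(\varepsilon)$.

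Let $X_j=\varepsilon^{(k-w_j)/(q-1)}$, $\xi\in\prod_{j<n}[X_j/2,X_j]$ and $l=(\xi_1^{q-1},\dots,\xi_{n-1}^{q-1},1)$. Then $\delta^*(l,Q(\varepsilon))\le n\varepsilon^k$. The point $(\xi,-\frac1q\sum_j\xi_j^q)$ belongs to $P_3$, so $\langle l,\cdot\rangle$ is at least as large at some vertex $y+\tilde y$. For this vertex,

$$n\varepsilon^k\ge\sum_{j<n}\Big(\frac{y_j^q-\xi_j^q}{q}-\xi_j^{q-1}(y_j-\xi_j)\Big)\ge\frac{q-1}q\sum_{j<n}\xi_j^{q-2}(y_j-\xi_j)^2.$$

The last step uses Taylor's formula with integral remainder and $y_j\ge0$. All $\xi$ belonging to one vertex thus lie in a box with sides $C(\varepsilon^kX_j^{2-q})^{1/2}$. Comparing volumes, we see that the number of vertices is at least

$$c\prod_{j<n}(X_j^q\varepsilon^{-k})^{1/2}=c\,\varepsilon^{-\gamma(w)}\prod_{j<n}X_j^{1/2}\ge c\,\varepsilon^{-\gamma(w)+nk/(q-1)}.$$

It remains to choose $q$ so large that $nk/(q-1)<\gamma(w)-\gamma'$. ∎

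For single-input problems the lower bounds hold for each individual system and need no spectral condition. They rest on the following observation. If $\varphi,\tilde\varphi\in\mathcal F$ have opposite signs on $I\subset[0,t]$ and $|v|\le1$, then $(|\varphi|-\varphi v)+(|\tilde\varphi|-\tilde\varphi v)\ge2\min\{|\varphi|,|\tilde\varphi|\}$ on $I$. Consequently, if one control serves both functions, then

$$2\int_I\min\{|\varphi|,|\tilde\varphi|\}\,dr\le\int_0^\varepsilon(|\varphi|+|\tilde\varphi|)\,dr.\tag{3.6}$$

**Proposition 3.11.** *For every single-input problem there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $t\ge t_f/2$, every polytope $P$ with $\mathcal R(t-\varepsilon)\subset P\subset\mathcal R(t)$ has at least $c\,\mathcal N(\varepsilon)$ vertices.*

*Proof.* Write each vertex as $y(t;v)$ with a measurable control $v$. Every $\varphi\in\mathcal F$ is served by one of these controls. We construct $c\,\mathcal N(\varepsilon)$ functions, no two of which can be served by the same control.

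Fix $0<\bar t\le t_f/2$ with $\bar t\beta_A<\pi$, take $\kappa$ from Lemma 2.4, and put $H=5\kappa4^d$. Let $J$ be the largest integer with $2H\varepsilon4^{J+d}\le\bar t$; it is nonnegative for small $\varepsilon$. In this proof, for $a\in\mathcal A_J$ we use

$$\rho_i=4^{a_i+i}H\varepsilon\quad(0\le i\le d),\qquad\delta_i=\rho_i/\mu_i(a)\quad(1\le i\le d).$$

Then $\rho_i\ge4\rho_{i-1}$ and $\prod_{j=0}^{i-1}\rho_i/\rho_j\ge\mu_i(a)^2$. Consider all vectors $(r_1,\dots,r_d)$ with $r_i\in\delta_i\mathbb Z\cap[\rho_i,2\rho_i)$ for some $a\in\mathcal A_J$. Such a vector determines $a$, so by Lemma 3.3 their number is $Z(J)\ge c\,\mathcal N(\varepsilon)$.

For each vector there is a nonzero $\varphi\in\mathcal F$ vanishing at $r_1,\dots,r_d$. By Lemma 2.4 it can be scaled so that

$$\varphi(r)=g(r)\prod_{j=1}^d(1-r/r_j),\qquad1\le g\le\kappa\ \text{ on }[0,\bar t].$$

In particular, $\int_0^\varepsilon|\varphi|\,dr\le\kappa\varepsilon$.

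Let $\varphi,\tilde\varphi$ belong to different vectors, and let $i$ be the first index at which these differ, say $r_i<\tilde r_i$. The quantities $\rho_j,\delta_j$ will refer to the first vector. We have $a_j=\tilde a_j$ for $j<i$ and $a_i\le\tilde a_i$. If $a_i=\tilde a_i$, the points $r_i,\tilde r_i$ lie on the same mesh. Otherwise $\tilde r_i\ge4\rho_i$. In both cases

$$\tilde r_i\ge r_i+\delta_i,\qquad r_i+\delta_i\le2\rho_i,\qquad r_j,\tilde r_j\ge4\rho_i\quad(j>i).$$

On $I=[r_i+\delta_i/3,\,r_i+2\delta_i/3]$, the product for $\varphi$ has $i$ negative factors and that for $\tilde\varphi$ has $i-1$. The signs are therefore opposite. In both products, the modulus of the $j$-th factor on $I$ is at least $\rho_i/(4\rho_j)$ for $j<i$, at least $\delta_i/(6\rho_i)$ for $j=i$, and at least $1/2$ for $j>i$. Hence on $I$,

$$\min\{|\varphi|,|\tilde\varphi|\}\ge4^{1-d}\frac{\delta_i}{6\rho_i}\prod_{j=1}^{i-1}\frac{\rho_i}{\rho_j}\ge\frac{4^{1-d}H\varepsilon}{6\delta_i}=\frac{10\kappa\varepsilon}{3\delta_i}.$$

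The left side of (3.6) is then at least $\frac{20}9\kappa\varepsilon$, whereas the right side is at most $2\kappa\varepsilon$. No control serves both functions. ∎

**Theorem 3.12.** *Consider a single-input problem and a sufficiently small $\varepsilon>0$. Every level approximation with error at most $\varepsilon$ has the following properties.*

*(a) All time steps satisfy $t_i-t_{i-1}\le C\varepsilon$.*

*(b) Every $P_i$ with $t_i\ge t_f/2$ has at least $c\,\mathcal N(\varepsilon)$ vertices.*

*If moreover $t_f\beta_A<\pi$, then for all sufficiently large $K$ and $N$,*

$$c\left(\frac1K+\Big(\frac{(\log N)^\iota}{N}\Big)^{1/\gamma_n}\right)\le\mathcal E(K,N)\le C\left(\frac1K+\Big(\frac{(\log N)^\iota}{N}\Big)^{1/\gamma_n}\right).\tag{3.7}$$

*Proof.* The lag is at most $\varepsilon$. By (3.5), $P_i\subset\mathcal R(t_i+\varepsilon)$ for all $i$, and $\mathcal R(t_i-2\varepsilon)\subset P_i$ if $t_i\ge2\varepsilon$. Proposition 3.11, applied with $3\varepsilon$, proves (b).

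For (a), suppose that $s:=t_i-t_{i-1}\ge3\varepsilon$ and put $\theta=\varepsilon/s$. A point $x\in\mathcal R(t_i-2\varepsilon)$ lies in $P_i$ and satisfies $T_\Delta(x)\le t_i-\varepsilon$. Thus either $x\in P_{i-1}$, or (3.4) holds with $1-\lambda\ge\theta$. In both cases $x\in\theta P_{i-1}+(1-\theta)P_i$. With $t=t_i+\varepsilon$ we obtain

$$\mathcal R(t-3\varepsilon)\subset\theta\,\mathcal R(t-s)+(1-\theta)\,\mathcal R(t).$$

By (2.4), this means

$$\theta\int_0^s|\varphi|\,dr\le\int_0^{3\varepsilon}|\varphi|\,dr\qquad\text{for all }\varphi\in\mathcal F.$$

The vectors $b$ and $Ab$ are independent, so we can fix $\varphi\in\mathcal F$ with $\varphi(0)=0$ and $\varphi'(0)=1$. There are $c_1,c_2>0$ with $c_1\sigma^2\le\int_0^\sigma|\varphi|\,dr\le c_2\sigma^2$ for $0\le\sigma\le t_f$. It follows that $c_1\varepsilon s\le9c_2\varepsilon^2$, which proves (a).

A small error $\varepsilon$ therefore requires $K\ge c/\varepsilon$ and $N\ge c\,\mathcal N(\varepsilon)$. Solving for $\varepsilon$ gives the lower bound in (3.7). The upper bound follows from Theorem 3.8, variant (B), with $\min\{K,\lfloor c(N/(\log N)^\iota)^{1/\gamma_n}\rfloor\}$ steps. ∎

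By (a) and (b), at least $c\,\varepsilon^{-1}\mathcal N(\varepsilon)$ vertices are needed in total. Variant (B) attains this order as well. Proposition 3.11 also restricts methods that do not work with reachable sets, such as semi-Lagrangian schemes on adaptive simplicial meshes.

**Corollary 3.13.** *Consider a single-input problem. Let $f$ be defined on a union of $M$ simplices that contains $\mathcal R(t_f)$, and let $f$ be affine on each simplex. If $|f-\min\{T,t_f\}|\le\varepsilon$ on this union and $\varepsilon$ is small, then $M\ge c\,\mathcal N(\varepsilon)$.*

*Proof.* The set $\{f\le t_f/2\}$ meets each simplex in a polytope with at most $(n+1)^2$ vertices. Its convex hull lies between $\mathcal R(t_f/2-\varepsilon)$ and $\mathcal R(t_f/2+\varepsilon)$. Apply Proposition 3.11 with $2\varepsilon$. ∎

The spectral condition cannot be omitted from the upper bound in (3.7). The next example has $\gamma_5=3$ but needs a larger exponent.

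**Proposition 3.14.** *Consider a single-input problem with $n=5$ and characteristic polynomial $\lambda^3(\lambda^2+1)$. For $t\ge5\pi$ and small $\varepsilon$, every polytope between $\mathcal R(t-\varepsilon)$ and $\mathcal R(t)$ has at least $c\,\varepsilon^{-7/2}$ vertices.*

*Proof.* The space $\mathcal F$ is spanned by $1,r,r^2,\cos r,\sin r$. For $\alpha>0$ and $\xi\in\mathbb R^3$ it contains

$$\phi_\xi(r)=\big(\sin\tfrac r2-\alpha r\big)\big(\sin\tfrac r2+\alpha r\big)+\xi_1r+\xi_2r^2+\xi_3(r-\sin r).$$

For small $\alpha$, the function $\phi_0$ has two simple zeros $r_1,r_2$ near $2\pi$ and a simple zero $r_3$ near $4\pi$. No nontrivial combination of $r,r^2,\sin r$ has a double zero at $2\pi$ and a zero at $4\pi$. By compactness and Rolle's theorem, none vanishes at all of $r_1,r_2,r_3$ if $\alpha$ is small enough. Fix such an $\alpha$.

By the implicit function theorem, the corresponding zeros of $\phi_\xi$ define a map $\xi\mapsto(r_1(\xi),r_2(\xi),r_3(\xi))$ with invertible derivative at $0$. This map is bi-Lipschitz on a small cube centered at $0$. After shrinking the cube, $\phi_\xi'$ has a fixed sign and is bounded away from zero on a fixed interval around $r_j$ that contains all the $r_j(\xi)$.

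For $\xi,\tilde\xi$ in the cube, the functions $\phi_\xi,\phi_{\tilde\xi}$ thus have opposite signs on the interval $I$ between $r_j(\xi)$ and $r_j(\tilde\xi)$. The left side of (3.6) is at least $c|r_j(\xi)-r_j(\tilde\xi)|^2$. If $|\xi_1|,|\tilde\xi_1|\le\varepsilon$, the right side is at most $C\varepsilon^3$. Hence, within the slab $|\xi_1|\le\varepsilon$ of the cube, the parameters served by one control form a set of diameter at most $C\varepsilon^{3/2}$. The slab has volume $c\varepsilon$, so at least $c\,\varepsilon^{1-9/2}$ vertices are needed. ∎

We have not determined the exact order for oscillating single-input problems on long horizons, where our bounds on the exponent are $\gamma_n$ and $n(n-1)/4$. Nor have we determined it for individual systems with several inputs.

### 3.5. Reconstruction of almost optimal controls

The trajectories of variant (B) also provide controls that reach the target exactly.

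**Proposition 3.15.** *Under the hypotheses of Theorem 3.8, consider variant (B) with $\eta=0$, and let $x\in P_i\setminus P_{i-1}$. There is a piecewise constant admissible control with at most $n^2-1$ jumps that steers $x$ to the origin at time $t_i$, and $t_i\le T(x)+\frac32\Delta t$.*

*Proof.* By Carathéodory's theorem, $x$ is a convex combination $\sum_{\nu=1}^{n+1}\lambda_\nu y(t_i;v_\nu)$ with $v_\nu\in\mathcal V_\rho$. Put $u(s)=\sum_\nu\lambda_\nu v_\nu(t_i-s)$. This control is admissible and has at most $(n+1)(n-1)$ jumps. It satisfies $x=-\int_0^{t_i}e^{-As}b\,u(s)\,ds$, so the solution of (2.1) vanishes at $t_i$.

For $i=1$ the bound on $t_i$ is trivial. For $i\ge2$ it follows from $x\notin P_{i-1}\supset\mathcal R(t_{i-1}-\Delta t/2)$. ∎
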